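# Boundary Decomposition for Nadir Values with Bounded Trade-Offs: Optimal Worst-Case Cost and Instance Optimality up to a Trade-Off Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Wang proved that a cone-optimal critical point, which gives one component of the nadir objective vector, solves a particular boundary subproblem. That subproblem is defined by the unknown point itself. This paper determines how many subproblems are needed to estimate the component within $\varepsilon$. We consider $m\ge3$ objectives and a compact feasible objective region, with the other objectives scaled to $[0,1]$.

We first prove a stability theorem that allows an inaccurate reference point and an inexact solution. Under cone optimality with trade-off parameter $\mu\ge1$, the worst-case number of subproblems is then shown to be $(\Theta(m\mu/\varepsilon))^{m-2}$ for $\varepsilon\le1/3$. The lower bound holds for randomized methods with arbitrary scalarizations.

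Our main result is an algorithm that solves boundary subproblems and a simple variant of them exactly. On every problem satisfying the cone optimality assumption, its cost is within a factor independent of $\varepsilon$ and of the problem of the cost of any competing method. The competitor may be randomized and may use any monotone scalarizations, but it must remain correct for a larger trade-off parameter. The factor depends only on $m$ and on this margin.

## 1 Introduction

Consider the multi-objective optimization problem (MOP)

$$\text{min.}\quad f(x)=(f_1(x),\dots,f_m(x))^\intercal,\qquad \text{s.t.}\quad x\in\Omega, \tag{1}$$

where $m\ge3$ and $Y=f(\Omega)$ is nonempty and compact. The set $Y$ may be discrete or continuous and need not be convex. Put $d=m-1$ and $k=m-2$.

**Definition 1.** *A vector $z\in Y$ is **Pareto-optimal** if no $y\in Y\setminus\{z\}$ satisfies $y\le z$ componentwise. These vectors form the **Pareto front** $PF$.*

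**Definition 2.** *The **nadir value** of $f_i$ is $\sup_{z\in PF}z_i$. A vector of $PF$ attaining it is a **critical point** of $f_i$. The $m$ nadir values form the **nadir objective vector**.*

The nadir values can be estimated one at a time, so we study that of $f_m$ and call it $\nu$. We write $\bar y=(y_1,\dots,y_d)$ and assume throughout that $\bar y\in[0,1]^d$ for all $y\in Y$. No bound on $f_m$ is assumed to be known.

**Definition 3** (As in [1]). *Let $0<\theta<1$. A vector $y\ne z$ **$\theta$-dominates** $z$ if*

$$(1-\theta)d\,(y_j-z_j)+\theta\sum_{l=1}^m(y_l-z_l)\le0\quad\text{for } j=1,\dots,m. \tag{2}$$

*A vector of $Y$ is **$\theta$-optimal** if no vector of $Y$ $\theta$-dominates it. The class $\mathcal C_\theta$ consists of all $Y$ that have a $\theta$-optimal critical point of $f_m$.*

This is the cone optimality of [1] with $\alpha=m\theta/(d+\theta)$. The trade-off parameter $\mu$ of [1] corresponds to $\theta=1/(\mu+1)$. A properly Pareto-optimal vector with Geoffrion trade-off bound $\mu$ is $\theta$-optimal for this $\theta$ (Appendix A.1).

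Nadir values are used to normalize objectives and to show a decision-maker the range of $PF$. Zheng and Wang [1] proposed boundary decomposition for estimating them. Their main theorem [1, Theorem 2] shows that a cone-optimal critical point is the unique solution of a boundary subproblem whose weights are computed from that point. Hence $\nu$ can be found by a bilevel search over a continuum of subproblems. The theorem does not say what happens when the right subproblem is slightly missed or inexactly solved, nor when the search can stop.

This paper answers these questions. Its contributions are as follows.

- **Stable identification.** Under the hypothesis of [1], the error is at most linear in the displacement of the reference point and in the lower-level optimality gap (Theorem 1). Without that hypothesis, suitably refined estimates still converge to $\nu$ (Corollary 1).
- **Worst-case cost.** For $\mu\ge1$ and $\varepsilon\le1/3$, the optimal worst-case number of subproblems on $\mathcal C_{1/(\mu+1)}$ lies between $(d\mu/(24\varepsilon))^{m-2}$ and $(18d\mu/\varepsilon)^{m-2}$ (Corollary 1 and Theorem 2).
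- **Instance optimality.** Let $0<c<a<1$. On every $Y\in\mathcal C_a$, Algorithm 1 with exact solutions uses at most $(m/(a-c))^{O(m)}$ times as many subproblems as any method that uses monotone scalarizations and has the same accuracy on $\mathcal C_c$ (Theorem 4). There is no logarithmic loss in $\varepsilon$.

## 2 Related Works

**Exact Method.** Ehrgott and Tenfelde-Podehl [3] derive nadir values from problems with $m-1$ objectives. For discrete MOPs, Kirlik and Sayın [4] search an $(m-2)$-dimensional space exhaustively. The closest work after [1] is the discrete algorithm BDNC of Zheng and Wang [2], which adds pruning to boundary decomposition and terminates in finite time. A finite front can also be enumerated, with a number of scalarizations bounded in terms of its size [5, 6]. We know of no earlier matching bounds, worst-case or instance-wise, for estimating nadir values of general compact MOPs.

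**Heuristic Method.** Evolutionary and extreme-point estimates are reviewed in [1], where examples show that they can miss a critical point. The implementation in [1] also uses an evolutionary upper level. Herrmann-Wicklmayr and Flaßkamp [7] compute a trade-off-limited replacement for the pay-off table from at most $2m$ weighted sums. Their target differs from $\nu$.

**Tools from Other Problems.** Boundary subproblems descend from the modified Tchebycheff metric [8], and varying the reference point goes back to Wierzbicki [9]. The limit in Theorem 1 is a form of the classical density argument for properly efficient points [10].

The selection and stopping rules of Algorithm 1 are those of optimistic optimization [11] in the certified form of Bachoc, Cesari and Gerchinovitz [12]. They prove instance-wise bounds for evaluations of a Lipschitz function by perturbing the given instance. Their bounds are tight up to a logarithm and need a margin in the Lipschitz constant. Our competitors are different, since they choose arbitrary monotone scalarizations and receive whole objective vectors.

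The notion of instance optimality is from [13], and related ratios for bi-objective convex Pareto curves are studied in [14]. Lemma 4 is a standard counting argument of the kind behind well-separated pair decompositions and net-trees [15, 16]. We include its proof.

## 3 Methodology

We first establish the stability of the boundary subproblem. We then settle the worst-case cost and present the adaptive algorithm. Each claim is followed by a short discussion, and the proofs are in Appendix A.

### 3.1 Boundary Subproblem

For $u\in\mathbb R^d$, define

$$\sigma(u)=\sum_{j=1}^d u_j,\qquad D(u)=d\max_j u_j-\sigma(u),\qquad \|u\|=\max_j u_j-\min_j u_j .$$

Both $D$ and the seminorm $\|\cdot\|$ are nonnegative and unchanged by adding a multiple of $\mathbf 1$. We abbreviate $\sigma(\bar y)$ to $\sigma(y)$. For a reference point $r\in\mathbb R^d$, put

$$
\begin{aligned}
K_\theta(y|r)&=\sigma(y)+(1-\theta)D(\bar y-r),\\
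G_\theta(y|r)&=K_\theta(y|r)+\theta y_m,\\
h(y|r)&=y_m-D(\bar y-r).
\end{aligned}\tag{3}
$$

Expanding $D$ gives

$$G_\theta(y|r)=\max_{j\le d}\Big\{(1-\theta)d\,(y_j-r_j)+\theta\sum_{l=1}^m y_l\Big\}+(1-\theta)\sigma(r). \tag{4}$$

Minimizing $G_\theta(\cdot|r)$ is therefore the **boundary subproblem** of [1, Eq. (3)]. Its weight vector is $(1,\dots,1,0)$, and its reference coordinates are $(1-\alpha)r_j-C$ for a large constant $C$. We keep the weights fixed and move $r$.

We call the minimization of $K_\theta(\cdot|r)$ the **reduced subproblem**. It omits $y_m$ from the sum in (4). All minimizations are over $Y$ unless stated otherwise. Define

$$\nu_a=\max\{z_m:\ z\in Y\text{ minimizes }G_a(\cdot|\bar z)\}. \tag{5}$$

**Theorem 1.** *Let $0<b<a<1$.*

1. *Every $a$-optimal $z$ satisfies $z_m\le\nu_a\le\nu$. If $Y\in\mathcal C_a$, then $\nu_a=\nu$ and every $a$-optimal critical point attains (5). For every $Y$, $\nu_a\to\nu$ as $a\to0$.*
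2. *Let $z$ attain (5). If $r\in\mathbb R^d$ and $p\in Y$ minimizes $G_b(\cdot|r)$ within an additive error $\eta\ge0$, then*

$$\nu_a-\frac{d\|r-\bar z\|+\eta}{a-b}\ \le\ h(p|r)\ \le\ p_m\ \le\ \nu+\frac{\eta}{b}. \tag{6}$$

For $Y\in\mathcal C_a$, $r=\bar z$ and $\eta=0$, this gives $p_m=\nu$, as in [1]. The theorem extends that identification to every $r$ and $\eta$. The solution $p$ may jump as $r$ moves, but the penalized value $h(p|r)$ falls away from $\nu$ at most linearly. We therefore use $h$ as the upper-level objective.

### 3.2 Worst-Case Number of Subproblems

Let $R=[-1,1]^k\times\{0\}\subset\mathbb R^d$. For $y\in Y$, the point $\pi(y)=\bar y-y_d\mathbf 1$ lies in $R$. Every point of a subcube of $R$ with side $\ell$ is within $\ell$ of its center in the seminorm $\|\cdot\|$.

**Corollary 1.** *Let $0<a<1$ and $\varepsilon>0$. Divide $R$ into $\lceil 8d/(a\varepsilon)\rceil^{m-2}$ equal cubes. At each center $r$, minimize $G_{a/2}(\cdot|r)$ within error $a\varepsilon/4$. The largest $m$-th component $\hat\nu$ found satisfies*

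$$\nu_a-\varepsilon\le\hat\nu\le\nu+\varepsilon/2 .$$

*Thus $|\hat\nu-\nu|\le\varepsilon$ on $\mathcal C_a$. For every $Y$, $\hat\nu\to\nu$ as $a,\varepsilon\to0$.*

The last assertion covers improper critical points and also nadir values that are not attained. To compare with other methods, we need a cost model.

**Definition 4.** *A **scalarization** is a lower semicontinuous function $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. It is **monotone** if $y\le z$ implies $g(y)\le g(z)$. A **solver** for $Y$ assigns to each $g$ a minimizer over $Y$, which is Pareto-optimal when $g$ is monotone.*

**Definition 5.** *A **method** accesses $Y$ only through solver calls. It may choose its calls adaptively and toss coins. It is **$\varepsilon$-correct on $\mathcal C_\theta$** if, for every $Y\in\mathcal C_\theta$ and every solver, it outputs a number within $\varepsilon$ of $\nu$ with probability at least $2/3$. Its **cost** is its expected number of calls.*

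Monotone scalarizations include weighted sums, Tchebycheff functions, $\varepsilon$-constraint problems, and boundary subproblems with any parameters. Returning Pareto-optimal minimizers can only help a competing method. Our algorithms work with arbitrary minimizers.

**Theorem 2.** *Let $0<a<1$ and $0<\varepsilon\le1/3$. There are a finite set $Y\subset[0,1]^m$ in $\mathcal C_a$ and a solver on which every method that is $\varepsilon$-correct on $\mathcal C_a$ has cost at least*

$$\frac1{3d}\left(\frac{(1-a)d}{4a\varepsilon}\right)^{m-2}.$$

*The method may use non-monotone scalarizations.*

Take $a=1/(\mu+1)$ with $\mu\ge1$. Since $3d\le6^k$, the lower bound is at least $(d\mu/(24\varepsilon))^{m-2}$. Corollary 1 uses at most $(18d\mu/\varepsilon)^{m-2}$ subproblems. In the worst case, adaptivity, randomization and other scalarizations can therefore improve only the absolute constant in the base.

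### 3.3 Nadir Value Estimation via Bilevel Optimization

Many problems are much easier than the worst case, and we now adapt to them. Fix $0<c<a<1$ and put

$$b=\frac{a+c}2,\qquad \tau=\frac{a-c}2,\qquad L=\frac d\tau .$$

A **cell** is a closed cube obtained from $R$ by repeatedly halving all sides; $R$ itself is a cell. Let $Q$ be a cell with side $\ell$ and center $r$. To **evaluate** $Q$, compute a minimizer $p$ of $G_b(\cdot|r)$, set $B(Q)=h(p|r)+L\ell$, and update $\hat\nu\leftarrow\max\{\hat\nu,p_m\}$.

---

**Algorithm 1** Boundary decomposition with contraction

**Input:** $a$, $c$, $\varepsilon$. **Output:** $\hat\nu$.

1. Set $\hat\nu=-\infty$. Evaluate $R$ and make it the only active cell.
2. Select an active cell $Q$ with the largest $B(Q)$. If $B(Q)\le\hat\nu+\varepsilon$, return $\hat\nu$. Otherwise deactivate $Q$ and **expand** it by Steps 3–5. Let $\ell$ be its side and $r$ its center.
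3. Compute a minimizer $q$ of $K_b(\cdot|r)$. If $D(\bar q-r)>L\ell$, go to Step 2.
4. For $j=1,\dots,d$, put $r^j=\bar q-(L+1)\ell e_j$, where $e_j$ is the $j$-th unit vector, and compute a minimizer $y^j$ of $K_c(\cdot|r^j)$. Set
$$\rho=\frac1{a-c}\max_j\big(K_c(q|r^j)-K_c(y^j|r^j)\big).$$
5. Let $\ell'$ be the largest integer power of two not exceeding $\min\{\ell/2,\max\{\rho,\varepsilon/L\}\}$. The **children** of $Q$ are the cells of side $\ell'$ in $Q$ that contain a point $u$ with $\|u-\bar q\|\le\rho$. Evaluate and activate them, and go to Step 2.

---

Steps 3 and 4 use $m$ reduced subproblems to confine any $a$-optimal critical point over $Q$ to a ball of radius $\rho$. When $\rho$ is much smaller than $\ell$, Step 5 skips all intermediate scales.

**Theorem 3.** *Let $Y\in\mathcal C_a$ and $\varepsilon>0$. Algorithm 1 with exact solutions returns $\hat\nu\in[\nu-\varepsilon,\nu]$ after at most $1+4(10L/\varepsilon)^{m-2}$ subproblems.*

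**Theorem 4.** *Let $0<c<a<1$ and $\varepsilon>0$. Let $\mathcal A$ be any method that uses monotone scalarizations and is $\varepsilon$-correct on $\mathcal C_c$. For every $Y\in\mathcal C_a$, and any solvers used by the two methods,*

$$\operatorname{cost}(\text{Algorithm 1},Y)\ \le\ \left(\frac{2(m-1)}{a-c}\right)^{Cm}\operatorname{cost}(\mathcal A,Y),$$

*where $C$ is an absolute constant.*

With $c=a/2$ and $a\le1/2$, Theorem 3 has the optimal worst-case order found in Section 3.2. Theorem 4 is the main result. The method $\mathcal A$ may be designed for the particular $Y$, so that it only has to verify an answer it already knows. Even then, its saving is bounded independently of $Y$ and $\varepsilon$.

**Corollary 2.** *Suppose an $a$-optimal critical point $z$ satisfies $\nu-y_m\ge\kappa\|\bar y-\bar z\|$ for all $y\in PF$, where $0<\kappa\le1$. For fixed $m,a,c,\kappa$, Algorithm 1 uses $O(\log(1/\varepsilon))$ subproblems as $\varepsilon\to0$.*

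The inequality holds for some $\kappa$ when $PF$ is a finite union of polytopes with a single critical point of $f_m$, because it suffices to check the vertices. The two-triangle front of [1, Appendix A] is of this form.

## 4 Conclusion, Limitation, and Future Work

**Conclusion.** The identification theorem of [1] extends to a stable estimate with a stopping rule. Under the same cone optimality hypothesis, with $\mu\ge1$, boundary subproblems achieve the optimal worst-case cost up to an absolute constant in the base. Together with reduced subproblems, they compete within a constant factor with all monotone scalarization methods on each problem, given a trade-off margin.

**Limitation and Future Work.** We count subproblems and do not bound the effort of solving them. No experiments are reported. Theorem 4 needs exact solutions and $c<a$, and its constant grows rapidly with $m$ and $1/(a-c)$. We do not know the best constant or what ratio is possible when $c=a$.

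## A Proofs

### A.1 Properties of the Subproblems and of Cone Domination

Every $y\in Y$ has a Pareto-optimal $y'\le y$: minimize the coordinate sum over the compact set $\{y'\in Y:y'\le y\}$. The function $D$ is subadditive, and

$$\|u\|\le D(u),\qquad D(u)+D(-u)=d\|u\|. \tag{7}$$

**Property 1** (Monotonicity). *$K_\theta(\cdot|r)$ is monotone. If $y'\le y$, then $G_\theta(y|r)-G_\theta(y'|r)\ge\theta\sum_l(y_l-y'_l)$. In particular, minimizers of $G_\theta(\cdot|r)$ are Pareto-optimal.*

*Proof.* Use (4), with $y_m$ omitted in the case of $K_\theta$. ∎

**Property 2** (Change of parameter).

$$G_\theta(y|r)-G_{\theta'}(y|r)=(\theta-\theta')h(y|r),\qquad K_{\theta'}(y|r)-K_\theta(y|r)=(\theta-\theta')D(\bar y-r).$$

*Proof.* Both identities follow from (3). ∎

**Property 3** (Change of reference point). *For $H=G_\theta$ or $H=K_\theta$,*

$$H(y|r)-H(z|r)\le H(y|r')-H(z|r')+d\|r-r'\|, \tag{8}$$

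$$H(y|r)-H(z|r)\le H(y|\bar z)-H(z|\bar z). \tag{9}$$

*Hence a minimizer $z$ of $H(\cdot|r)$ also minimizes $H(\cdot|\bar z)$.*

*Proof.* Subadditivity gives $D(\bar y-r)-D(\bar y-r')\le D(r'-r)$ and $D(\bar z-r')-D(\bar z-r)\le D(r-r')$. Adding these and using (7) yields (8). Inequality (9) follows from $D(\bar y-r)-D(\bar z-r)\le D(\bar y-\bar z)$. ∎

The set of vectors in (5) is thus nonempty. It is also closed, so the maximum exists.

**Property 4** (Cone domination). *If $c<a$, then $\mathcal C_a\subseteq\mathcal C_c$. If $z$ is the unique minimizer of $G_\theta(\cdot|\bar z)$, then $z$ is $\theta$-optimal.*

*Proof.* Summing (2) shows that $\sum_l(y_l-z_l)\le0$. After division by $1-\theta$, (2) therefore remains true when $\theta$ increases. This proves the inclusion. By (4), (2) implies $G_\theta(y|\bar z)\le G_\theta(z|\bar z)$, which proves the second claim. ∎

We also verify the remark after Definition 3. Let $z\in PF$ have Geoffrion bound $\mu$, and let $y\in Y\setminus\{z\}$. Then $w=\max_{l\le m}(y_l-z_l)>0$, and the bound means that $y_l-z_l\ge-\mu w$ for all $l$. At an index attaining $w$, the left side of (2) is at least $w[(1-\theta)d+\theta(1-d\mu)]$. For $\theta=1/(\mu+1)$ this equals $\theta w>0$, so $z$ is $\theta$-optimal.

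### A.2 Proof of Theorem 1

*Part 1.* Property 1 gives $\nu_a\le\nu$.

The next step adapts the proof of [1, Theorem 2]. Let $z$ be $a$-optimal and let $y$ minimize $G_a(\cdot|\bar z)$. By (4), inequality (2) holds with $\theta=a$ for $j\le d$. Suppose $y_m\le z_m$. Add these $d$ inequalities to $(1-a)d(y_m-z_m)\le0$. The result is $d\sum_l(y_l-z_l)\le0$. Then (2) also holds for $j=m$, which forces $y=z$.

Hence either $y_m>z_m$ or $y=z$. Property 3 gives $y_m\le\nu_a$, so $z_m\le\nu_a$. If $z$ is critical, only $y=z$ is possible. In that case $z$ attains (5) and $\nu_a=\nu$.

For the limit, fix $z\in PF$ and let $y^a$ minimize $G_a(\cdot|\bar z)$. Then $y^a_m\le\nu_a$, and (4) gives

$$(1-a)d\max_{j\le d}(y^a_j-z_j)\le a\sum_l(z_l-y^a_l).$$

The right side tends to zero as $a\to0$. Every limit point $y\in Y$ of $y^a$ therefore has $\bar y\le\bar z$, and Pareto optimality of $z$ implies $y_m\ge z_m$. By compactness, $\liminf_{a\to0}\nu_a\ge z_m$. Taking the supremum over $z\in PF$ proves the limit.

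*Part 2.* By subadditivity and the choice of $z$,

$$G_a(p|r)\ge G_a(p|\bar z)-D(r-\bar z)\ge G_a(z|\bar z)-D(r-\bar z).$$

By the choice of $p$,

$$G_b(p|r)\le G_b(z|r)+\eta\le G_b(z|\bar z)+D(\bar z-r)+\eta.$$

Subtracting, and using Property 2 and (7), we obtain

$$(a-b)h(p|r)\ge(a-b)z_m-d\|r-\bar z\|-\eta .$$

This is the first inequality of (6). The second holds because $D\ge0$. For the third, take a Pareto-optimal $p'\le p$. Property 1 gives $b(p_m-p'_m)\le\eta$, and $p'_m\le\nu$. ∎

### A.3 Proof of Corollary 1

Let $z$ attain (5). The cubes have side at most $a\varepsilon/(4d)$. The center $r$ of a cube containing $\pi(z)$ thus satisfies $d\|r-\bar z\|\le a\varepsilon/4$. Apply (6) with $b=a/2$ and $\eta=a\varepsilon/4$. It gives $p_m\ge\nu_a-\varepsilon$ at this center and $p_m\le\nu+\varepsilon/2$ at every center. The remaining assertions follow from part 1 of Theorem 1. ∎

### A.4 Proof of Theorem 2

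Put $\delta=4a\varepsilon/((1-a)d)$ and $n=\lfloor1/\delta\rfloor$. The grid $\{0,\delta,\dots,n\delta\}^d$ has $(n+1)^d$ points and at most $d(n+1)$ distinct coordinate sums. Hence it has a subset $U$ on which $\sigma$ is constant, with

$$|U|\ge(n+1)^k/d\ge\delta^{-k}/d .$$

Distinct $u,u'\in U$ satisfy $D(u'-u)=d\max_j(u'_j-u_j)\ge d\delta$. Define

$$Y=U\times\{0,3\varepsilon\},\qquad Y^u=Y\setminus\{(u,0)\}.$$

In $Y$, the vector $(u,0)$ uniquely minimizes $G_a(\cdot|u)$, and every vector with last coordinate $3\varepsilon$ is dominated. By Properties 1 and 4, $Y\in\mathcal C_a$ and its nadir value is $0$.

In $Y^u$, put $z=(u,3\varepsilon)$. Every other vector $y\in Y^u$ satisfies

$$G_a(y|u)-G_a(z|u)\ge(1-a)d\delta-3a\varepsilon>0 .$$

By the same properties, $Y^u\in\mathcal C_a$ and its nadir value is $3\varepsilon$.

Order $Y$ so that $U\times\{0\}$ comes first. On each of these sets, let the solver return the first minimizer. This minimizer is Pareto-optimal when $g$ is monotone.

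Run the method on $Y$ and $Y^u$ with the same coins. The runs coincide unless $(u,0)$ is returned on $Y$. Coinciding runs cannot both succeed, and each run fails with probability at most $1/3$. So $(u,0)$ is returned on $Y$ with probability at least $1/3$. Each call returns one vector. Summing over $u$ shows that the cost on $Y$ is at least $|U|/3$. ∎

### A.5 Proof of Theorem 3

Let $z$ be an $a$-optimal critical point.

**Lemma 1.** *An expanded cell has at most $5^k$ children. If it contains $\pi(z)$, then so does one of its children.*

*Proof.* If $\ell'=\ell/2$, there are at most $2^k$ children. Otherwise $\rho<2\ell'$. A point $u\in R$ with $\|u-\bar q\|\le\rho$ satisfies $|u_j-\pi(q)_j|\le\rho$ for every $j$. An interval shorter than $4\ell'$ meets at most five closed grid intervals of length $\ell'$. This proves the first claim.

For the second, take a Pareto-optimal $q'\le q$. Since $q'_m\le\nu=z_m$ and $z$ minimizes $G_a(\cdot|\bar z)$,

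$$K_a(q|\bar z)\ge G_a(q'|\bar z)-a\nu\ge G_a(z|\bar z)-a\nu=\sigma(z). \tag{10}$$

Suppose $\pi(z)\in Q$, so that $\|r-\bar z\|\le\ell$. By Property 2, the choice of $q$, and (10),

$$
\begin{aligned}
\tau D(\bar q-r)&=K_b(q|r)-K_a(q|r)\\
&\le K_b(z|r)-K_a(q|\bar z)+D(r-\bar z)\\
&\le D(\bar z-r)+D(r-\bar z)\le d\ell .
\end{aligned}
$$

Thus Step 3 does not discard $Q$. Moreover, $v=\bar z-\bar q$ satisfies $\|v\|\le(L+1)\ell$.

Choose $j$ with $v_j$ minimal. The largest coordinate of $\bar z-r^j=v+(L+1)\ell e_j$ is then the $j$-th. Consequently,

$$D(\bar z-r^j)-D(\bar q-r^j)=dv_j-\sigma(v)=-D(-v).$$

Inequality (10) says that $\sigma(v)\le(1-a)D(-v)$. By the definitions of $y^j$ and $\rho$,

$$(a-c)\rho\ge K_c(q|r^j)-K_c(z|r^j)=(1-c)D(-v)-\sigma(v)\ge(a-c)D(-v).$$

Hence $\|\pi(z)-\bar q\|\le D(-v)\le\rho$, and a child contains $\pi(z)$. ∎

By Lemma 1, some active cell contains $\pi(z)$ whenever Step 2 is reached. By Theorem 1, that cell has $B\ge\nu$. Also $\hat\nu\le\nu$ by Property 1. The stopping rule therefore gives $\hat\nu\in[\nu-\varepsilon,\nu]$.

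Consider an expanded cell $Q$, and let $p$ be the vector computed when it was evaluated. We have $B(Q)\ge\nu$ and $B(Q)>\hat\nu+\varepsilon\ge h(p|r)+\varepsilon$. That is,

$$(\nu-p_m)+D(\bar p-r)\le L\ell,\qquad \varepsilon<L\ell. \tag{11}$$

There are at most $2(2L/\varepsilon)^k$ cells with side greater than $\varepsilon/L$, and none is expanded twice. Each expansion uses at most $m+5^k\le2\cdot5^k$ subproblems. Adding the evaluation of $R$ gives the stated bound. ∎

### A.6 Proof of Theorem 4

The proof has three steps. Any correct method must obtain certain vectors, which we call witnesses. The witnesses belonging to an expansion lie near its cell, and their spread bounds the size of its children. Finally, a set of $n$ points has only $O(n)$ pairs of a location and a scale at which its points separate.

Fix $Y\in\mathcal C_a\subseteq\mathcal C_c$ and the two solvers. We write $A\lesssim A'$ if $A\le L^{C_0}A'$ for an absolute constant $C_0$. Since $L>2d\ge4$ and $L>1/\tau$, this notation absorbs absolute constants and fixed powers of $d$ and $1/\tau$.

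Put $\Delta(s)=\nu-s_m+4\varepsilon$. Call $s\in PF$ a **witness** for $y\in Y$ if

$$K_c(s|\bar y)\le\sigma(y)+c\Delta(s). \tag{12}$$

By (9), a witness satisfies

$$K_c(s|r)\le K_c(y|r)+c\Delta(s)\quad\text{for every } r. \tag{13}$$

**Lemma 2.** *For each $y\in Y$, a run of $\mathcal A$ on $Y$ receives a witness for $y$ with probability at least $1/3$.*

*Proof.* Let $z'=(\bar y,\nu+3\varepsilon)$, and define the compact set

$$Y'=\{z'\}\cup\{s\in Y:\ s_m\le\nu,\ K_c(s|\bar y)\ge\sigma(y)+c\Delta(s)\}.$$

Every $s\in Y'\setminus\{z'\}$ has

$$G_c(s|\bar y)\ge\sigma(y)+c(\nu+4\varepsilon)>G_c(z'|\bar y).$$

By Properties 1 and 4, $z'$ is Pareto-optimal and $c$-optimal in $Y'$. It also has the largest last coordinate. Hence $Y'\in\mathcal C_c$, with nadir value $\nu+3\varepsilon$.

Suppose the solver for $Y$ answers a monotone $g$ with a vector $s$ that is not a witness for $y$. Then $s\in PF$ and (12) fails, so $s\in Y'$. Take $y'\in PF$ with $y'\le y$. Since $y'_m\le\nu$, we have $y'\le z'$, and so $g(s)\le g(y')\le g(z')$. Thus $s$ minimizes $g$ over $Y'$. It is also Pareto-optimal in $Y'$, because $z'_m>s_m$.

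There is therefore a solver for $Y'$ that gives the same answer to every such $g$. With the same coins, the runs on $Y$ and $Y'$ coincide unless a witness is returned on $Y$. The two nadir values differ by $3\varepsilon$, so coinciding runs cannot both succeed. The probability of receiving no witness is thus at most $1/3+1/3$. ∎

Call an expanded cell **internal** if it has at least one child. For such a cell, write $y^0=q$, and let $y^1,\dots,y^d$ be the vectors of Step 4.

**Lemma 3.** *Let $Q$ be internal, and let $s^j$ be a witness for $y^j$ for $j=0,\dots,d$. Put*

$$\omega=\max_{0\le j\le d}\big(\|\bar s^j-\bar s^0\|+\Delta(s^j)\big).$$

*Then $\omega\lesssim\ell$. Moreover, $\rho\lesssim\omega$, $\ell'\lesssim\omega$, and $\|\bar s^j-\bar q\|\lesssim\omega$ for every $j$.*

*Proof.* Since $Q$ passed Step 3, $D(\bar q-r)\le L\ell$. Thus $\|r-r^j\|\le(2L+1)\ell$ for $j\ge1$. The optimality of $y^j$ and (8) give

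$$K_c(y^j|r)\le K_c(p|r)+d(2L+1)\ell. \tag{14}$$

This also holds for $j=0$, because

$$K_c(q|r)=K_b(q|r)+\tau D(\bar q-r)\le K_b(p|r)+d\ell\le K_c(p|r)+d\ell .$$

Combining (13), (14) and (11),

$$G_c(s^j|r)-G_c(p|r)\le d(2L+1)\ell+c(\nu-p_m+4\varepsilon)\lesssim\ell .$$

On the other hand, $G_b(s^j|r)\ge G_b(p|r)$. Property 2 therefore yields $\tau\big(h(p|r)-h(s^j|r)\big)\lesssim\ell$. Together with (11), this gives

$$(\nu-s^j_m)+D(\bar s^j-r)=\nu-h(s^j|r)\lesssim\ell .$$

Both terms on the left are nonnegative, and $\varepsilon<L\ell$. Hence $\omega\lesssim\ell$.

By Property 3, $q$ minimizes $K_b(\cdot|\bar q)$. Thus

$$\sigma(q)\le K_b(s|\bar q)\le\sigma(s)+D(\bar s-\bar q)\quad\text{for all } s\in Y. \tag{15}$$

From (12) and the first inequality of (15),

$$\tau D(\bar s^0-\bar q)=K_c(s^0|\bar q)-K_b(s^0|\bar q)\le c\Delta(s^0)\le\omega .$$

The triangle inequality now gives $\|\bar s^j-\bar q\|\lesssim\omega$ for every $j$.

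For $j\ge1$, apply (13), (9), (15) and (7) in this order:

$$
\begin{aligned}
K_c(q|r^j)-K_c(y^j|r^j)&\le K_c(q|r^j)-K_c(s^j|r^j)+\omega\\
&\le\sigma(q)-\sigma(s^j)+D(\bar q-\bar s^j)+\omega\\
&\le d\|\bar q-\bar s^j\|+\omega\ \lesssim\ \omega .
\end{aligned}
$$

Hence $\rho\lesssim\omega$. Finally, $\omega\ge4\varepsilon$, so $\ell'\le\max\{\rho,\varepsilon/L\}\lesssim\omega$. ∎

In the rest of the proof, distances in $\mathbb R^d$ are measured in the maximum norm. Let $X\subset\mathbb R^d$ be finite and $\Lambda\ge2$. A cell of side $\lambda$ **separates** $X$ if two points of $X$ are at least $\lambda/\Lambda$ apart and both lie within $\Lambda\lambda$ of its center.

**Lemma 4.** *At most $(6+2\log_2\Lambda)(4\Lambda+1)^k|X|$ cells separate $X$.*

*Proof.* We may assume $|X|\ge2$. Choose nested sets $X_t\subseteq X_{t+1}\subseteq X$ for $t\in\mathbb Z$, where $X_t$ is a maximal subset with pairwise distances at least $2^{-t}$. To construct them, start with a single point for all sufficiently negative $t$ and extend greedily. Every point of $X$ is within $2^{-t}$ of $X_t$.

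Let a cell of side $\lambda$ separate $X$. Choose $t$ with $\lambda/(8\Lambda)<2^{-t}\le\lambda/(4\Lambda)$. The two separated points have distinct nearest points $w,w'\in X_t$, both within $2\Lambda\lambda$ of the center.

Let $n\le t$ be the least index with $w,w'\in X_n$. One of the two points, say $w$, is not in $X_{n-1}$. Charge the cell to $w$. The distance between $w$ and $w'$ is at least $2^{-n}$ and at most $4\Lambda\lambda$, so

$$2^{-n}/(4\Lambda)\le\lambda<8\Lambda\,2^{-n}.$$

The point $w$ determines $n$. It is therefore charged by cells of at most $6+2\log_2\Lambda$ different sides. For each side $\lambda$, at most $(4\Lambda+1)^k$ centers lie within $2\Lambda\lambda$ of $w$. ∎

*Completion of the proof.* We may assume that $\operatorname{cost}(\mathcal A,Y)$ is finite. The run of Algorithm 1 is deterministic. Let $T$ be its number of internal cells.

Let $S$ be the set of vectors returned in $N=\lceil\log_{3/2}(2m)\rceil$ independent runs of $\mathcal A$ on $Y$. Put

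$$X=\{\pi(s):s\in S\}\cup\{\pi(s)+\Delta(s)e_d:s\in S\}.$$

Then $\mathbb E|X|\le2N\operatorname{cost}(\mathcal A,Y)$. Call an internal cell **covered** if $S$ contains a witness for each of its $m$ vectors $y^0,\dots,y^d$. By Lemma 2, each internal cell is covered with probability at least $1-m(2/3)^N\ge1/2$.

Let $Q$ be covered. Choose witnesses $s^j\in S$, with $\omega$ as in Lemma 3, and choose a child $Q'$. Let $\lambda$ be the smallest integer power of two that is at least $\max\{2\ell',\min\{\omega,\ell\}\}$. By Lemma 3,

$$2\ell'\le\lambda\le\ell,\qquad \omega\lesssim\lambda\lesssim\omega .$$

Let $Q^\circ$ be the cell of side $\lambda$ with $Q'\subset Q^\circ\subseteq Q$.

The child $Q'$ contains a point within $\rho$ of $\pi(q)$. By Lemma 3, all points $\pi(s^j)$ and $\pi(s^j)+\Delta(s^j)e_d$ are therefore at distance $\lesssim\lambda$ from the center of $Q^\circ$. For some $j$, either $\Delta(s^j)\ge\omega/2$ or $\|\bar s^j-\bar s^0\|\ge\omega/2$. In both cases, two of these points are at least $\omega/4$ apart. Thus $Q^\circ$ separates $X$ with $\Lambda=L^{C_1}$, where $C_1$ is an absolute constant.

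The map $Q\mapsto Q^\circ$ is injective. Indeed, suppose two distinct covered cells have the same image. Their relative interiors overlap, so one of them, $Q_2$, is a descendant of the other, $Q_1$. Then $Q_2$ is no larger than a child of $Q_1$, which is strictly smaller than $Q_1^\circ$. This contradicts $Q_1^\circ=Q_2^\circ\subseteq Q_2$.

By Lemma 4, at most $L^{O(m)}|X|$ cells are covered. Taking expectations,

$$T/2\le L^{O(m)}\,\mathbb E|X|\le L^{O(m)}\operatorname{cost}(\mathcal A,Y).$$

Algorithm 1 evaluates at most $1+5^kT$ cells. Each needs one boundary subproblem and at most $m$ reduced subproblems. Lemma 2 also shows that $\operatorname{cost}(\mathcal A,Y)\ge1/3$. Therefore

$$\operatorname{cost}(\text{Algorithm 1},Y)\le(m+1)(1+5^kT)\le L^{O(m)}\operatorname{cost}(\mathcal A,Y).$$

Since $L=2(m-1)/(a-c)$, the theorem follows. ∎

### A.7 Proof of Corollary 2

By (11), an expanded cell satisfies

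$$\kappa\|r-\bar z\|\le\|\bar p-r\|+\kappa\|\bar p-\bar z\|\le D(\bar p-r)+\nu-p_m\le L\ell .$$

Hence at most $(2L/\kappa+1)^k$ cells of each side are expanded. Their sides are powers of two in $(\varepsilon/L,2]$, so there are $O(\log(1/\varepsilon))$ possible sides. Each expansion uses at most $m+5^k$ subproblems. ∎
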